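# Nested Model Averaging Can Improve the Rate of Convergence in the Functional Logistic Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex average of nested least squares fits can at most halve the risk of the best single fit. We show that this limit fails in the functional logistic model, for the estimator, leave-one-out criterion and in-sample squared loss of Zhang and Zou (2020). We first study non-Gaussian curves with known eigenfunctions, whose scores are Legendre polynomials in a uniform latent variable. The event probability has an endpoint zero of integer order $R\ge1$, and the regular part of the log-odds has Hölder smoothness $s\in(R+3/2,\,2R+1]$. The best truncation level gives a mean squared error of exact order $n^{-(2R+3)/(2R+4)}$. Cross-validation averaging of the first $\lceil n^{1/(2s+1)}\rceil$ fits attains the faster rate $n^{-2s/(2s+1)}$, which is minimax. We then consider arbitrary curves with sample principal components, bounded total variance and bounded slope norm. The best single model always has error $O(\sqrt{\log n/n})$. Along an explicit sequence of designs its error is at least of order $n^{-1/2}$, while the cross-validation average of two models has error $O(1/n)$.

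**Keywords:** generalized functional linear model; cross-validation; model averaging; model selection; minimax rate

## 1. Introduction

A common way to predict a binary response from a curve is to run a logistic regression on its first $m$ functional principal component (FPC) scores. This is a basic estimator for the generalized functional linear model (GFLM); see James (2002) and Müller and Stadtmüller (2005). The resulting models are nested, and one may either select one of them or average them.

Averaging weights can be chosen by Mallows' criterion (Hansen 2007), by cross-validation (Hansen and Racine 2012; Ando and Li 2017), or by a penalized loss (Zhang et al. 2016; Yu et al. 2026). Zhang and Zou (2020) averaged the linear predictors of nested GFLM fits and proved that leave-one-out weights are asymptotically optimal. Such a theorem compares one average with other averages. It does not say how much is gained over the best single model, although that gain is the reason for averaging.

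For nested least squares the gain is well understood. Peng and Yang (2022), Xu and Zhang (2022) and G. Cui and Yang (2026) determined when averaging removes a fixed fraction of the risk. B. Cui and Yang (2026, Proposition 2) showed that, with homoscedastic errors, this fraction never exceeds one half. They obtained improvements in order from non-nested models, and Peng (2023) obtained them from negative weights. The lower bounds for selectors in aggregation theory (Juditsky et al. 2008) concern a different quantity, the cost of finding the best candidate.

This article makes three contributions for the logistic link.

1. For a fixed family of curves with polynomial scores and a vanishing event probability, we find the exact rate of the best single model. It is polynomially slower than the minimax rate at every point of the parameter class.
2. In the same family, a convex average of the same nested fits attains the minimax rate. Leave-one-out weights attain it too, for a suitable number of candidates.
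3. Over all designs with bounded total variance and slope norm, the largest possible advantage is of order $\sqrt n$, up to a factor $\sqrt{\log n}$, in the sense of Remark 3.

The gain comes from a mismatch between two norms. Locally, the likelihood weights errors in the linear predictor by the response variance, while squared error in the probabilities weights them by its square. When the variance approaches zero, each fit gives up accuracy where the loss is sensitive in order to gain it where the loss is not. Averaging can cancel these errors.

A linear analogue is classical: partial sums of Jacobi series can fail in norms in which Cesàro means succeed (Askey and Hirschman 1963; Muckenhoupt 1969). That theory does not apply directly here, because the fits are nonlinear and their error on the link scale does not tend to zero uniformly. The theory of polynomial exponential families in Barron and Sheu (1991) requires a bounded logarithm. We therefore construct the weights by a fixed point argument.

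Section 2 defines the estimators, Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. Proofs are in Appendices A–C.

## 2. Model Averaging for the Functional Logistic Model

### 2.1. The Model

Given curves $X_1,\dots,X_n$, the responses $y_i\in\{0,1\}$ are independent with means
$$\mu_i=g(\eta_i),\qquad \eta_i=\alpha+\int\beta(t)X_i(t)\,dt,\qquad g(x)=\frac{e^x}{1+e^x}.\tag{1}$$
Put $e=y-\mu$. Let $V_m\subset\mathbb R^n$ be spanned by the constant vector and the first $m\ge1$ vectors of FPC scores. Let $\hat\eta_m$ maximize the likelihood over $V_m$, and let $\hat\mu_m=g(\hat\eta_m)$.

If the data are separated, $\hat\mu_m$ denotes a maximizer over the closure of $g(V_m)$ in $[0,1]^n$. Its coordinates equal to 0 or 1 agree with $y$, and its other logits can be moved along any direction in $V_m$. Hence in all cases
$$y-\hat\mu_m\perp V_m.\tag{2}$$

### 2.2. Model Averaging Estimation

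Let $\mathcal W_M$ be the set of probability vectors on $\{1,\dots,M\}$. Let $\tilde\eta_{m,i}$ be the linear predictor for unit $i$ when model $m$ is fitted without that unit, the scores being held fixed. The procedure of Zhang and Zou (2020) is
$$\hat\mu(w)=g\Big(\sum_m w_m\hat\eta_m\Big),\qquad \tilde\mu(w)=g\Big(\sum_m w_m\tilde\eta_m\Big),$$
$$CV(w)=\|y-\tilde\mu(w)\|^2,\qquad \hat w\in\arg\min_{w\in\mathcal W_M}CV(w).$$
If one of the required fits does not exist, we set $\hat\mu(w)\equiv1/2$. The losses are
$$L_n(w)=\|\hat\mu(w)-\mu\|^2,\qquad L_n(m)=\|\hat\mu_m-\mu\|^2 .$$
The mean squared errors in the abstract are the expected losses divided by $n$.

The benchmark $\min_mL_n(m)$ runs over all truncation levels, not only $m\le M$. It bounds from below the loss of every rule that selects one of these fits.

## 3. Asymptotic Comparison of Averaging and Selection

### Notations and Conditions

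Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\{\rho_j\}$ be an orthonormal system on the domain of the curves. The Hölder ball $\mathcal H(s,Q)$ consists of functions on $[0,1]$ whose derivatives of order less than $s$ are bounded by $Q$, the highest of them being Hölder with exponent $s-\lceil s\rceil+1$ and constant $Q$.

**Condition 1.** *$X_i(t)=\sum_{j\ge1}j^{-3/4}\phi_j(U_i)\rho_j(t)$, where the $U_i$ are independent and uniform on $(0,1)$. The scores are computed from the population eigenfunctions $\rho_j$.*

**Condition 2.** *$\eta_i=R\log U_i+h(U_i)$, where $R\ge1$ is an integer, $h\in\mathcal H(s,Q)$ and $R+3/2<s\le2R+1$.*

**Condition 3.** *$n^{1/(2s+1)}\le M\le n^{c_0}$ for a fixed $c_0<1/(2R+2)$.*

Condition 1 gives a centered square integrable process with eigenvalues $j^{-3/2}$. Model $m$ is then a logistic regression on polynomials of degree $m$ in $U$. The basis is treated as known, as it is in the theory of Zhang and Zou (2020).

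Condition 2 is an instance of (1). The Legendre coefficients of $\log u$ are $\pm\sqrt{2j+1}/\{j(j+1)\}$, and those of $h$ are $O(j^{-s})$. Hence $\beta$ has coefficients $O(j^{-3/4})$ and is square integrable. Functions smoother than $2R+1$ are covered by taking $s=2R+1$. Unlike in Zhang and Zou (2020), the linear predictor is unbounded.

Condition 3 keeps all leverages small. For $R=1$, its upper limit is essentially their requirement that the fourth power of the dimension be $o(n)$.

In Theorems 1 and 2, the positive constants $c,C$ and the required sample size depend only on $R,s,Q,c_0$.

**Theorem 1.** *Under Conditions 1 and 2, for large $n$ and every $h\in\mathcal H(s,Q)$,*
$$c\,n^{1/(2R+4)}\le \mathbf E\min_mL_n(m)\le\min_m\mathbf EL_n(m)\le C\,n^{1/(2R+4)}.$$

**Theorem 2.** *Under Conditions 1–3, the following hold for large $n$.*

*(i) For every $h\in\mathcal H(s,Q)$ there is a non-random $w^*\in\mathcal W_M$ with $\mathbf EL_n(w^*)\le Cn^{1/(2s+1)}$.*

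*(ii) With $\zeta_n=\min\{M,\ n^{1/(2R+5)}\sqrt{\log n}\}$,*
$$\sup_{h\in\mathcal H(s,Q)}\mathbf EL_n(\hat w)\le C\{n^{1/(2s+1)}+\zeta_n\}.$$

*(iii) Every estimator $\check\mu$ satisfies $\sup_{h\in\mathcal H(s,Q)}\mathbf E\|\check\mu-\mu\|^2\ge cn^{1/(2s+1)}$.*

**Proof.** See Appendix B for both theorems. □

**Remark 1.** *Since $2s+1>2R+4$, every selection rule misses the minimax rate by a power of $n$. Cross-validation averaging attains that rate when $M\asymp n^{1/(2s+1)}$. When $s<R+2$, it does so for every $M$ in Condition 3.*

**Remark 2.** *If $s$ is unknown, choose $M$ among the integers in $[n^{1/(4R+3)},n^{1/(2R+4)}]$ by minimizing $\min_{\mathcal W_M}CV+M\log n$. The risk is then at most $Cn^{1/(2s+1)}\log n$ for every $s$ in Condition 2. This is also proved in Appendix B.*

The next result does not use Conditions 1–3.

**Theorem 3.** *Let the curves be non-random and not all equal, let the scores be the sample FPC scores, and put $\Lambda=\|\beta\|_{L^2}^2\,n^{-1}\sum_i\|X_i-\bar X\|_{L^2}^2$. There are absolute constants $c,C>0$ such that:*

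*(i) For every design and $n\ge2$, $\ \min_m\mathbf EL_n(m)\le C(1+\Lambda)\sqrt{n\log n}$.*

*(ii) For $n=2k(k+1)$ and large $k$, the design in Section 4.2 has $\Lambda\le28$ and, with $M=2$,*
$$\mathbf E\min_mL_n(m)\ge c\sqrt n,\qquad \mathbf EL_n(\hat w)\le C .$$

**Proof.** See Appendix C. □

**Remark 3.** *Along these sample sizes, the supremum of $\min_m\mathbf EL_n(m)/\{1+\mathbf EL_n(\hat w)\}$ over $M$ and over designs with $\Lambda\le28$ lies between $c\sqrt n$ and $C\sqrt{n\log n}$. For nested least squares, the ratio of the selection and averaging oracle risks is at most 2.*

## 4. Examples

### 4.1. Example I: A Log-Logistic Response Curve

Under Condition 1, let $\mu_i=U_i^R/(1+U_i^R)$. Then $h=0$, and we may take $s=2R+1$ and $M=\lceil n^{1/(4R+3)}\rceil$. Theorems 1 and 2 give the following mean squared errors.

| $R$ | Best single model (exact order) | Cross-validation average (upper bound) |
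|---|---|---|
| 1 | $n^{-5/6}$ | $n^{-6/7}$ |
| 2 | $n^{-7/8}$ | $n^{-10/11}$ |
| 3 | $n^{-9/10}$ | $n^{-14/15}$ |

The difference lies in the bias. Model $m$ has squared bias of order $m^{-2R-3}$. A convex combination of models of comparable size reduces this to $m^{-4R-2}$ (Lemmas A3 and A5).

### 4.2. Example II: Rare Events with a Small High-Risk Group

Divide $n=2k(k+1)$ units into four cells indexed by $x\in\{0,1\}$ and $z\in\{-1,1\}$. The two cells with $x=1$ have $k$ units each and $\eta=z$. The two cells with $x=0$ have $k^2$ units each and $\eta=-\log k+2z$.

Let $v_1,\dots,v_{k+2}$ be the following centered orthogonal vectors, scaled to squared length $n$: first $x-\bar x$, then $z$, then the $k-1$ Helmert contrasts within cell $(1,1)$, and last $(x-\bar x)z$. The first $j$ Helmert contrasts involve only $j+1$ units. Set
$$X_i=\sum_{j=1}^{k+2}\lambda_j^{1/2}v_{j,i}\,\rho_j,\qquad \lambda_1=2,\quad\lambda_2=1,\quad\lambda_j=\frac1{k+j}\ \ (j\ge3).$$
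The sample covariance has eigenpairs $(\lambda_j,\rho_j)$ and trace at most 4. Since $\bar x=1/(k+1)$ and $\eta=-\log k+x\log k+2z-xz$, model (1) holds with
$$\|\beta\|_{L^2}^2\le\frac{\log^2k}{2(k+1)}+4+2\le7 .$$

Model 1 ignores $z$. Model 2 overstates its effect in the high-risk group, because the low-risk group carries comparable Fisher information. That group contributes little to the loss, so an average can correct the effect at almost no cost.

## 5. Concluding Remarks

The limit on the benefit of nested least squares averaging does not extend to the functional logistic model under squared loss. Averaging can be minimax where no truncation level is, and it can turn a nearly worst possible rate into the parametric rate.

Both separations use non-Gaussian curves and probabilities that approach zero. We make no such claim for Gaussian curves or for Kullback–Leibler loss. Extending Theorems 1 and 2 to estimated eigenfunctions, and closing the logarithmic gap in Theorem 3, remain open.

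## Appendix A. Lemmas and Proofs

Conditions 1 and 2 hold throughout this appendix. Integrals, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[0,1]$, and $\mathcal P_m$ is the space of polynomials of degree at most $m$. Write
$$\eta=R\log u+h,\quad\mu=g(\eta),\quad J=g'(\eta),\quad u_m=u+m^{-2},\quad \bar u_m=1-u+m^{-2},$$
and $b(x)=\log(1+e^x)$. The ratio $J/u^R$ is Lipschitz and bounded away from zero and infinity. We use that $g'(x)\asymp e^x$ for $x\le C$, that $|g''|\le g'$, and that $|g'(x)-g'(x')|\le|g(x)-g(x')|$.

There are $h_m\in\mathcal P_m\cap\mathcal H(s,CQ)$ with $\|h-h_m\|_\infty\le Cm^{-s}$ and $\|h'-h_m'\|_\infty\le Cm^{1-s}$. To obtain them, extend $h$ to $[-2,2]$, substitute $u=2\cos\vartheta$, take de la Vallée Poussin means, and apply Jackson's theorem.

We use two results from Szegő (1975). First, for $a\ge0$ and $j\ge1$, the orthonormal polynomials $p_j$ for the weight $u^a$ have leading coefficient of order $4^j$ and satisfy
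$$|p_j(0)|\asymp j^{a+1/2},\qquad |p_j(u)|\le Cu_j^{-a/2-1/4}\bar u_j^{-1/4}\tag{A1}$$
(Chapter 4 and Theorem 7.32.2). Summing squares gives, for $p\in\mathcal P_m$,
$$p(u)^2\le Cm\,u_m^{-a-1/2}\bar u_m^{-1/2}\int u^ap^2\le Cm^2u_m^{-a}\int u^ap^2.\tag{A2}$$
Second, if a weight is multiplied by a positive Lipschitz function, the new orthonormal polynomials satisfy $|\tilde p_j|\le C(|p_j|+|p_{j-1}|)$. Here $C$ depends only on the minimum and the Lipschitz constant of the multiplier (Korous's theorem, Theorem 7.1.3).

Let $P_j^{(k)}$ be the orthogonal polynomials for the weight $u^kJ$, normalized by $P_j^{(k)}(0)=1$. Denote the leading coefficient by $(-1)^j\kappa_j^{(k)}$, where $\kappa_j^{(k)}>0$, and the squared norm by $1/\pi_j^{(k)}$. We omit the superscript when $k=0$.

**Lemma A1.** *For $0\le k\le R$ and $j\ge1$,*
$$(\kappa_j^{(k)})^2\pi_j^{(k)}\asymp16^j,\qquad\pi_j^{(k)}\asymp j^{2R+2k+1},\qquad\|u^kP_j^{(k)}\|_\infty\le Cj^{-2k},$$
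$$P_j^{(k)}-P_{j+1}^{(k)}=c_j^{(k)}\,uP_j^{(k+1)},\qquad c_j^{(k)}\asymp j.\tag{A3}$$

**Proof of Lemma A1.** The quantity $(\kappa_j^{(k)})^2\pi_j^{(k)}$ is the reciprocal of the least squared norm of a monic polynomial of degree $j$. The first relation therefore follows, for every fixed $k$, from $u^kJ\asymp u^{R+k}$.

The polynomial $(P_j^{(k)}-P_{j+1}^{(k)})/u$ is orthogonal to $\mathcal P_{j-1}$ for the weight $u^{k+1}J$. This gives the identity in (A3), with $c_j^{(k)}=\kappa_{j+1}^{(k)}/\kappa_j^{(k+1)}$. Integrating it against $P_j^{(k)}u^kJ$ yields
$$\frac{\kappa_{j+1}^{(k)}}{\kappa_j^{(k)}}=\frac{(\kappa_j^{(k+1)})^2\pi_j^{(k+1)}}{(\kappa_j^{(k)})^2\pi_j^{(k)}}\asymp1,$$
so $\pi_{j+1}^{(k)}\asymp\pi_j^{(k)}$.

Now $\pi_j^{(k)}$ is the squared value at 0 of the orthonormal polynomial. Korous's theorem, applied in both directions, and (A1) give its order, and hence that of $c_j^{(k)}$. They also give $|P_j^{(k)}|\le C(j^2u_j)^{-(R+k)/2}$. This implies the uniform bound because $k\le R$. □

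We next approximate the logarithm. Let $K=R+2$, $k=\lfloor m/K\rfloor+1$ and $u=\sin^2\vartheta$, and put
$$Z(u)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^{2K},\qquad l_m(u)=-\int_u^1\frac{1-Z(v)}v\,dv,\qquad q_m=Rl_m+h_m .$$
These functions belong to $\mathcal P_m$, and $0\le Z\le\min\{1,(k^2u)^{-K}\}$. Thus $\omega_m=l_m-\log u=\int_u^1Z(v)v^{-1}dv$ is at most $C(m^2u)^{-K}$ for $u\ge m^{-2}$, and at most $C-\log(m^2u)$ otherwise. Markov's inequality $\|p'\|_\infty\le2m^2\|p\|_\infty$, applied to $Z$, gives $|l_m'|\le2m^2$. Consequently
$$\|q_m-R\log u_m\|_\infty\le C,\qquad\int u_m^a\omega_m^r\le Cm^{-2a-2}\quad(0\le a<rK-1).\tag{A4}$$

Let $\Phi(f)=b(f)-b(\eta)-\mu(f-\eta)$ and $D(f)=\int\Phi(f)$. The pseudo true predictor $f_m$ minimizes $D$ over $\mathcal P_m$. Put
$$\delta_m=f_m-\eta,\qquad\psi_m=g(f_m)-\mu,\qquad\nu_m=\psi_m-J\delta_m .$$
The first order condition is $\psi_m\perp\mathcal P_m$ in $L^2[0,1]$.

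**Lemma A2.** *The minimizer $f_m$ exists, $\|f_m-R\log u_m\|_\infty\le C$, $D(f_m)\asymp m^{-2R-2}$ and $\|\psi_m\|_2\ge cm^{-2R-1}$. Moreover,*
$$|\psi_m|\le Cu_m^R|\delta_m|,\quad|\nu_m|\le Cu_m^R\delta_m^2,\quad\int u_m^R\delta_m^2\le Cm^{-2R-2},\quad\int u_m^{2R}\delta_m^4\le Cm^{-4R-2}.$$

**Proof of Lemma A2.** By (A4), $D(q_m)\le C\int u_m^R(q_m-\eta)^2\le Cm^{-2R-2}$.

Let $p\in\mathcal P_m$. By Markov's inequality, $|p|\ge\|p\|_\infty/2$ on an interval of length $1/(4m^2)$. On its right half, $J\ge cm^{-2R}$ and $|q_m-\eta|\le C$. Since $|g''|\le g'$ implies $\Phi(f)\ge J(|f-\eta|-1)$, we get
$$D(q_m+p)\ge c(\|p\|_\infty-C)m^{-2R-2}.$$
So $f_m$ exists, and $d=f_m-q_m$ is uniformly bounded. The pointwise bounds follow from Taylor's theorem.

Orthogonality of $\psi_m$ gives $c\int u_m^Rd^2\le D(q_m)-D(f_m)\le Cm^{-2R-2}$. Then (A2) gives $u_m^Rd^2\le Cm^{-2R}$. With (A4), these prove the two integral bounds.

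Finally, for a small fixed $\epsilon$ and $u\le\epsilon m^{-2}$, we have $\delta_m\ge1$. There both $\Phi(f_m)$ and $\psi_m$ exceed $cm^{-2R}$, which gives the lower bounds. □

Define
$$F_m(j)=\int(Jf_m-\psi_m)P_j=\int(J\eta-\nu_m)P_j .$$
Then $F_m(j)=\int Jf_mP_j$ for $j\le m$, and $F_m(j)=-\int\psi_mP_j$ for $j>m$. For large $m$, $m/3\le j\le3m$ and $0\le k\le R$, we have
$$\Big|\int(J\eta-\nu_m)u^kP_j^{(k)}\Big|\le Cm^{-2R-2-2k}\quad\text{if }k=0\text{ or }h\in\mathcal P_{j-1}.\tag{A5}$$
Indeed, orthogonality lets us replace $\log u$ by $-\omega_{j-1}$. We then use $\int(J\omega_{j-1}+|\nu_m|)\le Cm^{-2R-2}$ and the uniform bound in Lemma A1. The contribution of $h$ is zero if $h\in\mathcal P_{j-1}$. For $k=0$ it is at most $Cm^{-s}\pi_j^{-1/2}\le Cm^{-2R-2}$.

**Lemma A3.** *For all $m\ge1$, $\|\psi_m\|_2^2\asymp m^{-2R-3}$. For some $m_0=m_0(R,s,Q)$, the numbers $F_m(m)$, $m\ge m_0$, have a common sign and satisfy $|F_m(m)|\ge cm^{-2R-2}$.*

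**Proof of Lemma A3.** Lemma A2 covers bounded $m$, so let $m$ be large.

*Upper bound.* With $d=f_m-q_m$, we have $Jd=\psi_m+E$, where $E=J(\eta-q_m)-\nu_m$ and $\|E\|_2\le C(m^{-2R-1}+m^{-s})$. Parseval's identity gives
$$\int u^RJd^2=\sum_{j\le m}\pi_j^{(R)}\Big(\int Jd\,u^RP_j^{(R)}\Big)^2 .$$
For $j\le m-R$ we may replace $Jd$ by $E$. By Bessel's inequality these terms sum to at most $\int E^2u^R/J\le C\|E\|_2^2$.

For the last $R$ terms, (A3) writes $u^RP_j^{(R)}$ as a combination of $P_j,\dots,P_{j+R}$ with coefficients $O(m^{-R})$. The integral $\int JdP_i$ is zero for $i>m$. For $j\le i\le m$ it equals $\int EP_i=O(m^{-2R-2})$, as in (A5). These terms therefore contribute $O(m^{4R+1}m^{-2R}m^{-4R-4})=O(m^{-2R-3})$. Since $J^2\asymp u^RJ$, the upper bound follows.

*Lower bound.* We integrate by parts in the manner of Pohozaev (1965). Let $v=u(1-u)$ and $\Phi=\Phi(f_m)$. The function $\Phi$ is bounded and $\Phi'=\psi_m\delta_m'+\nu_m\eta'$. Hence
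$$-\int v\psi_m\delta_m'=\int(1-2u)\Phi+\int(1-u)(R+uh')\nu_m.\tag{A6}$$
Choose a small fixed $u_0$. For $u\le u_0$, both $f_m$ and $\eta$ are negative, so $\nu_m\ge0$ by convexity of $g$ on the negative half-line. There the combined integrand on the right is at least $\Phi/2$. For $u>u_0$, $\Phi+|\nu_m|\le C\psi_m^2$. The right side of (A6) is thus at least
$$D(f_m)/2-C\|\psi_m\|_2^2\ge cm^{-2R-2}.$$

On the left, orthogonality gives
$$\Big|\int\psi_mv\eta'\Big|=\Big|\int\psi_mv(h-h_{m-1})'\Big|\le Cm^{1-s}\|\psi_m\|_2=o(m^{-2R-2}).$$
In $-\int\psi_mvf_m'$ only the leading term of $f_m$ survives. Its coefficient is $(-1)^m\kappa_m\pi_mF_m(m)$, and $\int\psi_mu^{m+1}=(-1)^mF_m(m+1)/\kappa_{m+1}$. Therefore
$$m\pi_m\frac{\kappa_m}{\kappa_{m+1}}F_m(m)F_m(m+1)\ge cm^{-2R-2}.$$
By Lemma A1 and (A5), $F_m(m)$ and $F_m(m+1)$ have the same sign, and both have absolute value of order $m^{-2R-2}$.

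The $L^2$ distance from $P_{m+1}$ to $\mathcal P_m$ is of order $\kappa_{m+1}4^{-m}\asymp m^{-R-1/2}$. So $|F_m(m+1)|\le Cm^{-R-1/2}\|\psi_m\|_2$, which proves the lower bound.

*Signs.* Monotonicity of $g$ gives
$$0\le\int(\psi_{m+1}-\psi_m)(f_{m+1}-f_m)=\pi_{m+1}F_{m+1}(m+1)F_m(m+1).$$
Hence $F_{m+1}(m+1)$ has the sign of $F_m(m)$. □

The next lemma constructs the weights. It assumes no regularity in the model index $m$. For positive sequences $\theta_0,\dots,\theta_{R-1}$, write
$$\partial_kY(j)=N\theta_k(j)\{Y(j+1)-Y(j)\},\qquad Y^{[0]}=Y,\qquad Y^{[k+1]}=\partial_kY^{[k]} .$$

**Lemma A4.** *Suppose that, for $N\le m\le2N$ and $N-R\le j\le2N$,*
$$C_0^{-1}\le\theta_k(j)\le C_0\ \ (k<R),\qquad|Y_m^{[k]}(j)|\le C_0\ \ (k\le R),\qquad Y_m(m)\ge C_0^{-1}.$$
*For $N\ge N_0(R,C_0)$ there is a probability vector $(w_m)_{N\le m<2N}$ such that $G(j)=\sum_{m\ge j}w_mY_m(j)$ satisfies $|G^{[R]}(j)|\le C(R,C_0)$ for $N-R\le j\le2N$.*

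**Proof of Lemma A4.** Fix a small $\epsilon\le1/4$. Let $\ell$ be a power of 3 in $(\epsilon N/3,\epsilon N]$, and put $a_i=N+i\ell$. In this proof $c$ and $C$ do not depend on $\epsilon$. For $m,j\in[a_0,a_3]$,
$$Y_m(j)\ge c,\qquad|Y_m(j+1)/Y_m(j)-1|\le C/N.\tag{A7}$$
Call $Y$ *$k$-regular* if $\partial_{R-1}\cdots\partial_kY$ is bounded on $[N-R,2N]$ in terms of $R,C_0,\epsilon$. For $k=R$ this means that $Y$ is so bounded.

*Step 1: monotone steps.* A *$k$-step* on $[a,a']$ is a nondecreasing $k$-regular sequence that is 0 for $j\le a$ and 1 for $j\ge a'$. One exists on every integer subinterval of $[a_0,a_3]$ whose length is a power of 3 and at least $3^{-k}\ell$.

For $k=R$, take an indicator. For $k<R$, let $B$ be a $(k+1)$-step on the first third minus a $(k+1)$-step on the last third. Normalize $\sum_{i<j}B(i)/\theta_k(i)$ so that it ends at 1. This is a $k$-step.

Let $\chi_k$, $1\le k\le R$, be $k$-steps on $[a_1,a_2]$. Let $\chi_0$ be the 0-step on $[a_0,a_3]$, and let $B$ now denote the sequence used to build it. This sequence increases to 1, equals 1 on $[a_1,a_2]$, and then decreases. Therefore
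$$\chi_0(j+1)-\chi_0(j)\ge\frac{cB(j)}\ell,\qquad\chi_0(j)\le CB(j)\ \ (j\le a_2),\qquad1-\chi_0(j+1)\le CB(j)\ \ (j\ge a_2).\tag{A8}$$

*Step 2: a regular cutoff.* Given a probability vector $w$ on $[a_0,a_3)$, put $\bar Y=\sum w_mY_m$ and $H_R=\chi_R\bar Y^{[R]}$. For $k=R-1,\dots,0$, define
$$E_k(j)=\sum_{i<j}\frac{H_{k+1}(i)}{N\theta_k(i)},\qquad\gamma_k=\bar Y^{[k]}(a_2)-E_k(a_2),\qquad H_k=E_k+\gamma_k\chi_k .$$
By induction, $H_k$ is $k$-regular and bounded by $C$ on $[a_0,a_3]$. For $k\ge1$, it vanishes for $j\le a_1$ and equals $\bar Y^{[k]}$ for $j\ge a_2$. Also $\gamma_0\ge c-C\epsilon$.

Write $H=H_0$ and $G^*=\bar Y-H$. Then $H=0$ for $j\le a_0$, and $G^*=\gamma_0(1-\chi_0)$ for $j\ge a_2$. The sequence $E_0$ vanishes up to $a_1$ and has increments at most $C/N$. So (A8) gives, for small $\epsilon$,
$$H(j+1)\ge\Big(1+\frac c{\epsilon N}\Big)H(j)\ \ (a_0\le j<a_2),\qquad G^*(j)\ge\Big(1+\frac c{\epsilon N}\Big)G^*(j+1)\ \ (a_2\le j<a_3).\tag{A9}$$

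*Step 3: the fixed point.* Define $w'$ on $[a_0,a_3)$ by the two triangular systems
$$\sum_{m<j}w_m'Y_m(j)=H(j)\ \ (a_0<j\le a_2),\qquad\sum_{m\ge j}w_m'Y_m(j)=G^*(j)\ \ (a_2\le j<a_3).$$
If the earlier weights in the first system are nonnegative, (A7) gives
$$w_j'Y_j(j+1)\ge H(j+1)-(1+C/N)H(j).$$
This is nonnegative by (A9) when $\epsilon$ is small. The second system is treated in the same way, working backwards. Thus $w'\ge0$.

Adding the two equations at $j=a_2$ gives $\sum w_m'Y_m(a_2)=\bar Y(a_2)>0$. So $w\mapsto w'/\sum w_m'$ maps the simplex continuously into itself, and it has a fixed point by Brouwer's theorem. At that point the same identity forces $w'=w$. Then $G=\bar Y-H$ everywhere, and this sequence is 0-regular. □

**Lemma A5.** *For large $N$ there is a probability vector $(w_m)_{N\le m<2N}$ such that $\bar f=\sum w_mf_m$ satisfies*
$$\|g(\bar f)-\mu\|_2^2\le C(N^{-4R-2}+N^{-2s}).$$

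**Proof of Lemma A5.** Let stars denote the objects obtained when $h$ is replaced by $h_{\lfloor N/2\rfloor}$. By orthogonality and Lemma A2,
$$c\int u_m^R(f_m-f_m^*)^2\le\int\{g(f_m)-g(f_m^*)\}(f_m-f_m^*)=\int(\mu-\mu^*)(f_m-f_m^*).$$
Since $|\mu-\mu^*|\le Cu^RN^{-s}$, the first integral is $O(N^{-2s})$. The replacement therefore changes $g(\bar f)-\mu$ by $O(N^{-s})$ in $L^2$, for any weights on $[N,2N)$. We may assume that $h\in\mathcal P_{\lfloor N/2\rfloor}$.

Take $\theta_k(j)=N/c_j^{(k)}$. By (A3), a sequence $Y(j)=\int\Gamma P_j$ satisfies
$$Y^{[k]}(j)=(-N^2)^k\int\Gamma u^kP_j^{(k)} .$$
By (A5) and Lemma A3, Lemma A4 applies to $Y_m=\pm N^{2R+2}F_m$, with one sign for all $m$. For the resulting weights, $G(j)=\pm N^{2R+2}\int J\bar fP_j$. Hence
$$\Big|\int J\bar f\,u^RP_j^{(R)}\Big|\le CN^{-4R-2}\qquad(N-R\le j\le2N).$$

Expand $\bar f-\eta$ in $L^2(u^RJ)$, and bound three contributions to its squared norm.

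- For $j<N-R$, we may replace $J(\bar f-\eta)$ by $-\sum w_m\nu_m$ in the coefficients. Bessel's inequality and Lemma A2 give $O(N^{-4R-2})$.
- For $j\ge N-R$, the coefficients of $\eta$ contribute at most $C\int u^{2R}\omega_{N-R-1}^2=O(N^{-4R-2})$.
- For $j\ge N-R$, those of $\bar f$ contribute $O(N\cdot N^{4R+1}N^{-8R-4})=O(N^{-4R-2})$.

Thus $\|J(\bar f-\eta)\|_2\le CN^{-2R-1}$. The remainder $g(\bar f)-\mu-J(\bar f-\eta)$ is bounded in absolute value by $C\sum w_mu_m^R\delta_m^2$. Its $L^2$ norm is $O(N^{-2R-1})$ by Lemma A2. □

We now turn to the sample. Let $n^{1/(4R+3)}\le M\le n^{c_0}$. Then $M\le n^{1/4}$, and $\tau=M^{2R+2}/n$ tends to zero polynomially. "With high probability" means with probability at least $1-Cn^{-2}$, uniformly in $h$. Functions are identified with their values at $U_1,\dots,U_n$, and weight functions with diagonal matrices.

For $m\le M$, let $W=g'(f_m)\asymp u_m^R$ and $\|v\|_W^2=\sum W_iv_i^2$. Let $A=\Psi(\Psi^TW\Psi)^{-1}\Psi^T$, where the columns of $\Psi$ form a basis of $V_m$. Then
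$$J\le CW,\qquad AWA=A,\qquad\sum W_iA_{ii}=m+1,\qquad|v_i|\le A_{ii}^{1/2}\|v\|_W\ \ (v\in V_m).$$
Let $\Pi_m$ be the Euclidean projection on $V_m$.

We use the following consequence of Bousquet (2002). If $\xi_i$ are independent centered vectors with $\|\xi_i\|\le B$, and their sum has covariance $\Sigma$, then with probability at least $1-e^{-x}$,
$$\Big\|\sum\xi_i\Big\|\le C\big\{(\operatorname{tr}\Sigma)^{1/2}+(\|\Sigma\|_{\rm op}\,x)^{1/2}+Bx\big\}.\tag{A10}$$
Unless stated otherwise, we take $x=10\log n$ and use a union bound. Bounds involving $e$ are applied conditionally on the design.

**Lemma A6.** *With high probability, the following hold for all $m\le M$.*

*(a) Every interval $I\subset[0,1]$ with $|I|\ge n^{-2/3}$ contains between $n|I|/2$ and $2n|I|$ design points. Also*
$$\max_iA_{ii}\le C\tau,\qquad\sum W_iA_{ii}^2\le\frac{Cm^{2R+2}}n,\qquad(\Pi_m)_{ii}\le\frac{Cm}n(u_m\bar u_m)^{-1/2}(U_i).$$

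*(b) $cnm^{-2R-3}-C\log n\le\|\psi_m\|^2\le C(nm^{-2R-3}+\log n)$.*

*(c) The full fit and all leave-one-out fits exist and have the form $f_m+Ae+r$ with $r\in V_m$, where*
$$\|Ae\|_W^2\le C(m+\log n),\qquad\|r\|_W^2\le C\log n,\qquad|(Ae)_i|+|r_i|\le\varepsilon_i:=C(A_{ii}\log n)^{1/2}.$$

**Proof of Lemma A6.** The interval counts follow from Chernoff's bound on a grid of mesh $1/n$.

The matrix Chernoff bound (Tropp 2012) states that a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, whose expectation is the identity, has least eigenvalue below $1/2$ with probability at most $de^{-1/(8B)}$. By (A2), it applies with $B=CM^2/n$. It gives $\sum U_i^ap(U_i)^2\ge\frac n2\int u^ap^2$ for $p\in\mathcal P_M$ and $a\in\{0,R\}$.

Now (A2) bounds $(\Pi_m)_{ii}$ and gives $A_{ii}\le C(m/n)(u_m^{-R-1/2}\bar u_m^{-1/2})(U_i)$. The interval counts then yield
$$\sum W_iA_{ii}^2\le\frac{Cm^2}n\int u_m^{-R-1}\bar u_m^{-1}\le\frac{Cm^{2R+2}}n .$$
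This proves (a). Part (b) follows from Lemma A3 and (A10).

For (c), the bounds on $Ae$ follow from (A10), $AJA\preceq CA$ and $A_{ij}^2\le C\tau A_{ii}$. Next let $p_j$ be orthonormal for $u^R$. The vectors $n^{-1/2}\psi_m(U_i)(p_j(U_i))_{j\le m}$ are centered and bounded. Their total variance is at most $Cm^2\int\psi_m^2u_m^{-R}\le C$, by (A2) and Lemma A2. So (A10) gives $\psi_m^TA\psi_m\le C\log n$.

At $f_m+Ae$, the derivative of the negative log-likelihood in a direction $r\in V_m$ is $\langle\psi_m+z,r\rangle$, where $|z_i|\le CW_i(Ae)_i^2$. Since $\sum z_i^2/W_i\le C\tau\log^2n$, this derivative is at most $C\sqrt{\log n}\,\|r\|_W$ in absolute value.

On a ball $\|r\|_W\le C'\sqrt{\log n}$, all coordinates of $Ae+r$ are $o(1)$. The Hessian there is at least half the quadratic form $\|\cdot\|_W^2$. For large $C'$, convexity places the minimizer inside the ball. Deleting unit $i$ changes the first derivative by at most $|r_i|=o(\|r\|_W)$ and the second by at most $r_i^2$. The same argument therefore applies to each leave-one-out fit. □

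**Lemma A7.** *With high probability, for all $w\in\mathcal W_M$,*
$$\big|CV(w)-\|e\|^2-L_n(w)\big|\le\tfrac12L_n(w)+C\zeta_n .$$

**Proof of Lemma A7.** Write $L=L_n(w)$ and $\hat f=\sum w_m\hat\eta_m$.

*Step 1: leave-one-out corrections.* Let $\Delta_m=\tilde\eta_m-\hat\eta_m$. Subtracting the two score equations gives
$$\Delta_{m,i}=-A_{ii}^{(i)}\{y_i-g(\tilde\eta_{m,i})\}.$$
Here $A^{(i)}$ is defined like $A$, with $W_j$ replaced by the secant slope of $g$ between the two fits at $U_j$. That slope is $W_j\{1+O(\varepsilon_j)\}$.

If $0\preceq S\preceq T/2$, then $T^{-1}-T^{-1}ST^{-1}\preceq(T+S)^{-1}$ and $(T-S)^{-1}\preceq T^{-1}+2T^{-1}ST^{-1}$. Hence $|A_{ii}^{(i)}-A_{ii}|\le C\sum_jA_{ij}^2W_j\varepsilon_j$. By Cauchy–Schwarz,
$$\sum_iW_i|A_{ii}^{(i)}-A_{ii}|\le C\sum_jW_jA_{jj}\varepsilon_j\le C(M\tau\log n)^{1/2}.$$
Also $|\mu_i-g(\tilde\eta_{m,i})|\le|\psi_m(U_i)|+\varepsilon_i$, and $\sum J_iA_{ii}|\psi_m(U_i)|\le C$ by Lemma A6(a,b). Thus
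$$\langle e,J\Delta_m\rangle=-\sum J_iA_{ii}e_i^2+O(\sqrt M).\tag{A11}$$
Moreover $\mu_i+g(\tilde\eta_{m,i})\le CW_i$, so $\|\Delta_m\|^2\le C\sum A_{ii}^2(e_i^2+W_i)\le1$ by (A10).

*Step 2: the noise of each fit.* Let $r$ be the remainder of the full fit. The projection of $e$ on $JV_M$ has norm $O(\sqrt M)$, so $|\langle e,Jr\rangle|\le C\sqrt{M\log n}$. By (A11),
$$\langle e,J(\tilde\eta_m-f_m)\rangle=\sum_ie_iz_i+O(\sqrt{M\log n}),\qquad z_i=\sum_{j<i}(J_i+J_j)A_{ij}e_j .$$
By (A10), $|z_i|\le C\varepsilon_i$ with high probability. Truncate each $z_i$ at that level. The sum becomes a martingale with increments at most 1 and predictable variation at most $v=CM\log n$. Freedman's (1975) tail bound $2\exp\{-x^2/(2v+2x)\}$ gives
$$\max_{m\le M}|\langle e,J(\tilde\eta_m-f_m)\rangle|\le C\sqrt M\log n\le C\zeta_n.\tag{A12}$$

*Step 3: curvature of the link.* The interval counts and Markov's inequality give $\|p\|_\infty\le2\max_i|p(U_i)|$ on $\mathcal P_M$. Hence $\hat f$ and all $f_m$ belong to
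$$\mathcal F=\{f\in\mathcal P_M:\ R\log u_M-C\le f\le C\}.$$
For $f\in\mathcal F$, put $\psi=g(f)-\mu$, $\nu_f=\psi-J(f-\eta)$ and $a=\|\psi\|_\infty$. Between $f$ and $\eta$ we have $g'\ge cJ$. Also $|\nu_f|\le|\psi||f-\eta|$. Therefore
$$J|f-\eta|\le C|\psi|,\qquad|\nu_f|\le C|\psi|,\qquad J\nu_f^2\le C|\psi|^3.\tag{A13}$$
Apply (A10) with $x=CM\log n$ on a uniform $n^{-2}$-net of $\mathcal F$, which can be chosen with $\exp\{O(M\log n)\}$ points. On the net,
$$|\langle e,\nu_f\rangle|\le\|\psi\|^2/64+CaM\log n .$$

If $a<n^{-1/9}$, the last term is $O(\zeta_n)$, because $\frac1{2R+2}-\frac19<\frac1{2R+5}$.

If $a\ge n^{-1/9}$, use $\|\psi'\|_\infty\le CM^2\log n$. Then $|\psi|\ge a/2$ on an interval of length $ca/(M^2\log n)\ge n^{-2/3}$. Hence
$$\|\psi\|^2\ge\frac{cna^3}{M^2\log n}\ge\frac{c\,aMn^{1/36}}{\log n},$$
and the last term is $o(\|\psi\|^2)$. Passing from the net to $\mathcal F$ gives
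$$|\langle e,\nu_{\hat f}\rangle|\le L/32+C\zeta_n.\tag{A14}$$

*Step 4: the biases.* Let $\bar\delta=\sum w_m\delta_m$ and $K_n=\min\{M,\lceil n^{1/(2R+5)}\rceil\}$. Let $\Pi$ project on the span of $\{J\delta_m:m\le K_n\}$. For $K_n<m\le M$, (A10), (A13) and Lemma A6(b) give
$$|\langle e,(I-\Pi)J\delta_m\rangle|\le C\zeta_n.$$
Here one may use Hoeffding's bound $C\sqrt{\log n}\,\|J\delta_m\|$ for the left side, since $|e_i|\le1$.

The vectors $\Pi e$ and $\Pi JAe$ have bounded summands and covariance at most $C\Pi$. By (A10), their norms are $O(\sqrt{K_n})$. Lemma A6(c) and (A13) then give $\|\Pi J\bar\delta\|\le C(\sqrt L+\sqrt{K_n})$. Hence
$$|\langle e,J\bar\delta\rangle|\le L/32+C\zeta_n.\tag{A15}$$

*Step 5: conclusion.* Put $\Delta=\sum w_m\Delta_m$, so that $\|\Delta\|\le1$. We have
$$\tilde\mu(w)-\mu=\sum w_mJ(\tilde\eta_m-f_m)+J\bar\delta+\nu_{\hat f}+z',\qquad|z_i'|\le(|\hat\mu_i(w)-\mu_i|+|\Delta_i|)|\Delta_i| .$$
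Thus $|\langle e,z'\rangle|\le\sqrt L+1$, and $\big|\|\tilde\mu(w)-\mu\|^2-L\big|\le2\sqrt L+1$. Insert these bounds, (A12), (A14) and (A15) into
$$CV(w)=\|e\|^2+\|\tilde\mu(w)-\mu\|^2-2\langle e,\tilde\mu(w)-\mu\rangle.\qquad\square$$

## Appendix B. Proofs of Theorems 1 and 2

Every loss $L_n$ is at most $n$, so events of probability $O(1/n)$ contribute $O(1)$ to its expectation.

### Appendix B.1. Proof of Theorem 1

Apply Lemma A6 with $M=\lfloor n^{1/(2R+4)}\rfloor$. For $m\le M$,
$$\big|\sqrt{L_n(m)}-\|\psi_m\|\big|\le C\sqrt{m+\log n}.$$
Taking $m=M$ proves the upper bound.

Let $m_1=\lfloor c_1M\rfloor$ for a small fixed $c_1$. For $m\le m_1$, we have $\|\psi_m\|^2\ge c\,c_1^{-2R-3}M$, and so $L_n(m)\ge cM$.

For every $m\ge m_1$, (2) gives $\Pi_{m_1}(\hat\mu_m-\mu)=\Pi_{m_1}e$. Hence $L_n(m)\ge\|\Pi_{m_1}e\|^2$. By Lemma A6(a), the units with $U_i\le\epsilon$ contribute at most $C\sqrt\epsilon\,m_1$ to the trace of $\Pi_{m_1}$. For a small fixed $\epsilon$, it follows that $\|\Pi_{m_1}e\|^2$ has conditional mean $\sum J_i(\Pi_{m_1})_{ii}\ge cm_1$. Its conditional variance is $O(m_1)$.

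Chebyshev's inequality now gives $\min_mL_n(m)\ge cM$ with probability tending to one, uniformly in $h$. □

### Appendix B.2. Proof of Theorem 2 and Remark 2

Let $N=\lfloor n^{1/(2s+1)}/2\rfloor$, and take $w^*$ and $\bar f$ from Lemma A5. All models with positive weight have $W\asymp u_N^R$. So Lemma A6(c) gives $\|\hat\mu(w^*)-g(\bar f)\|^2\le CN$ with high probability. Since $s\le2R+1$,
$$\mathbf E\|g(\bar f)-\mu\|^2\le CnN^{-2s}\le CN .$$
This proves (i). By Lemma A7, $L_n(\hat w)\le3L_n(w^*)+C\zeta_n$ with high probability, which proves (ii).

For Remark 2, Lemma A7 holds for all the permitted $M$ simultaneously with probability $1-O(1/n)$. Let $\hat M$ be the selected value and $M^*=\lceil n^{1/(2s+1)}\rceil$. Then
$$\tfrac12L_n(\hat w)+(\log n-C)\hat M\le\tfrac32L_n(w^*)+(\log n+C)M^*,$$
which gives the claim.

For (iii), divide $[1/2,1]$ into $N$ equal intervals. On each, place a rescaled copy of a fixed smooth bump, of height $cN^{-s}$ and with either sign. For small $c$, all $2^N$ resulting functions lie in $\mathcal H(s,Q)$.

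Condition on the interval counts in Lemma A6(a). Changing one sign changes $\mu$ on that interval by squared distance at least $cnN^{-2s-1}\ge c$. The Kullback–Leibler divergence between the two laws is at most $CnN^{-2s-1}\le C$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives the lower bound $cN$. □

## Appendix C. Proof of Theorem 3

### Appendix C.1. Proof of (i)

We use a likelihood bracketing argument in the style of Wong and Shen (1995). Let $m=\lceil\sqrt{n/\log n}\rceil$, or the rank of the sample covariance if that is smaller. The $(m+1)$th sample eigenvalue is at most the trace divided by $m+1$. Hence $\eta^*=\Pi_m\eta$ satisfies
$$\|\eta-\eta^*\|^2\le B:=\Lambda\sqrt{n\log n}.$$
Let $p_\nu(y)$ be the likelihood of a mean vector $\nu$. The variable $Z=\log\{p_\mu(y)/p_{g(\eta^*)}(y)\}$ has mean in $[0,B/8]$ and variance at most $B/4$. So $\mathbf EZ_+\le C(1+B)$.

The hyperplanes $g(v_i)=l/n^2$, for $i\le n$ and $0<l<n^2$, cut $V_m$ into at most $(n^3+1)^{m+1}$ cells. The closures of their images cover the closure of $g(V_m)$. Within each such set, every coordinate varies by at most $n^{-2}$.

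Suppose that one of these sets contains a point $\nu$ with $\|\nu-\mu\|^2\ge x$. Every likelihood in the set is bounded by $\bar p(y)=\prod_i\{p_{\nu_i}(y_i)+n^{-2}\}$, and
$$\mathbf E(\bar p/p_\mu)^{1/2}\le\prod_i\Big\{1-\frac{(\nu_i-\mu_i)^2}2+\frac2n\Big\}\le e^{2-x/2}.$$
Since $p_{\hat\mu_m}(y)\ge e^{-Z}p_\mu(y)$, Markov's probability inequality and a union bound give
$$\mathbf P\{L_n(m)\ge x,\ Z\le x/2\}\le(n^3+1)^{m+1}e^{2-x/4}.$$
Integration over $x$ yields $\mathbf EL_n(m)\le2\mathbf EZ_++C(m+1)\log n$. □

### Appendix C.2. Proof of (ii)

Let $T_{xz}$ count the events in cell $(x,z)$. Put $t_{1z}=g(z)$, $t_{0z}=e^{2z}$ and
$$\xi=k^{-1}+\max_{x,z}|T_{xz}/k-t_{xz}| .$$
Then $\mathbf E\xi^2\le C/k$, and $\mathbf P(\xi>\epsilon)$ is exponentially small in $k$ for every fixed $\epsilon>0$. We work on $\{\xi\le\epsilon\}$, with $\epsilon$ small.

*Averaging.* Write the linear predictor of model 2 as $\alpha_x+\gamma z-(1-x)\log k$. Model 1 sets $\gamma=0$. Up to an additive constant, the negative log-likelihood divided by $k$ is
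$$\sum_z\{b(\alpha_1+\gamma z)+e^{\alpha_0+\gamma z}\}-\sum_{x,z}t_{xz}(\alpha_x+\gamma z)+O(\xi).$$
The error bound is locally uniform and holds with two derivatives. Deleting a unit changes this function by $O(1/k)$ in the same sense.

The limiting function is coercive and has a positive definite Hessian. So the fitted parameters are within $C\xi$ of their limits, and deleting a unit moves them by $O(1/k)$. In both models the limit of $\alpha_1$ is zero. In model 2 the limit $\gamma^*$ solves
$$\tanh(\gamma/2)+2\cosh(2)\tanh\gamma=\tanh(1/2)+2\sinh2,$$
so $\gamma^*>1$.

Let $w^*$ give weight $1/\gamma^*$ to model 2. The error in $\hat\mu_i(w^*)$ is $O(\xi)$ for the $2k$ high-risk units and $O(1/k)$ for the others. Thus $L_n(w^*)\le C(1+k\xi^2)$.

Uniformly in $w$, we have $|\tilde\mu_i(w)-\hat\mu_i(w)|\le C/k$ and $\sum_i|y_i-\hat\mu_i(w)|\le Ck$. Let $\Pi$ project on the vectors that are constant on cells. Then
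$$CV(w)=\|y-\Pi y\|^2+\|\Pi y-\hat\mu(w)\|^2+O(1).$$
Hence $L_n(\hat w)\le C\{1+L_n(w^*)+\|\Pi e\|^2\}$. The right side has bounded expectation.

*Selection.* For $m\ge\epsilon k$, (2) bounds $L_n(m)$ below by the squared norm of the projection of $e$ on the first $\lfloor\epsilon k\rfloor-2$ Helmert contrasts. By Chebyshev's inequality, this exceeds $c\epsilon k$ with probability tending to one.

Now suppose that $m<\epsilon k$ and $L_n(m)\le\epsilon k$. Outside at most $\epsilon k$ high-risk units, the fit is constant on cells. Its two high-risk values are $g(z)+O(\sqrt\epsilon)$, so their log odds ratio is $2+O(\sqrt\epsilon)$. In particular $m\ge2$.

The fitted high-risk cell totals are $k\{g(z)+O(\sqrt\epsilon)\}$. Equation (2), applied to the vectors $1$ and $z$, forces the fitted low-risk totals to be $k\{e^{2z}+O(\sqrt\epsilon)\}$. The low-risk log odds ratio is therefore $4+O(\sqrt\epsilon)$.

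Model $m$ omits the interaction, so these two odds ratios must be equal. This remains true on the closure of $g(V_m)$, because the four probabilities lie in $(0,1)$. For small $\epsilon$ we have a contradiction. Therefore $\min_mL_n(m)\ge ck$ with probability tending to one, and $k\asymp\sqrt n$. □

## References

Ando, Tomohiro, and Ker-Chau Li. 2017. A weight-relaxed model averaging approach for high-dimensional generalized linear models. *The Annals of Statistics* 45: 2654–79.

Askey, Richard, and I. I. Hirschman. 1963. Mean summability for ultraspherical polynomials. *Mathematica Scandinavica* 12: 167–77.

Barron, Andrew R., and Chyong-Hwa Sheu. 1991. Approximation of density functions by sequences of exponential families. *The Annals of Statistics* 19: 1347–69.

Bousquet, Olivier. 2002. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334: 495–500.

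Cui, Bosen, and Yuhong Yang. 2026. Non-nested least-squares model averaging: Oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Cui, Guangyuan, and Yuhong Yang. 2026. Model selection and averaging: Signal strength, ordering, and oracle risks. arXiv:2611.29189.

Freedman, David A. 1975. On tail probabilities for martingales. *The Annals of Probability* 3: 100–18.

Hansen, Bruce E. 2007. Least squares model averaging. *Econometrica* 75: 1175–89.

Hansen, Bruce E., and Jeffrey S. Racine. 2012. Jackknife model averaging. *Journal of Econometrics* 167: 38–46.

James, Gareth M. 2002. Generalized linear models with functional predictors. *Journal of the Royal Statistical Society, Series B* 64: 411–32.

Juditsky, Anatoli, Philippe Rigollet, and Alexandre B. Tsybakov. 2008. Learning by mirror averaging. *The Annals of Statistics* 36: 2183–206.

Muckenhoupt, Benjamin. 1969. Mean convergence of Jacobi series. *Proceedings of the American Mathematical Society* 23: 306–10.

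Müller, Hans-Georg, and Ulrich Stadtmüller. 2005. Generalized functional linear models. *The Annals of Statistics* 33: 774–805.

Peng, Jingfu. 2023. Model averaging: A shrinkage perspective. arXiv:2309.14596.

Peng, Jingfu, and Yuhong Yang. 2022. On improvability of model selection by model averaging. *Journal of Econometrics* 229: 246–62.

Pohozaev, Stanislav I. 1965. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. *Soviet Mathematics Doklady* 6: 1408–11.

Szegő, Gábor. 1975. *Orthogonal Polynomials*, 4th ed. Providence: American Mathematical Society.

Tropp, Joel A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12: 389–434.

Tsybakov, Alexandre B. 2009. *Introduction to Nonparametric Estimation*. New York: Springer.

Wong, Wing Hung, and Xiaotong Shen. 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics* 23: 339–62.

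Xu, Wenchao, and Xinyu Zhang. 2022. From model selection to model averaging: A comparison for nested linear models. arXiv:2202.11978.

Yu, Dalei, Wenhui Li, and Xinyu Zhang. 2026. Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.

Zhang, Haili, and Guohua Zou. 2020. Cross-validation model averaging for generalized functional linear model. *Econometrics* 8: 7.

Zhang, Xinyu, Dalei Yu, Guohua Zou, and Hua Liang. 2016. Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association* 111: 1775–90.
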